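\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}

\title{A Short Proof of the Converse of\\ Talagrand's Influence Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klein, Levi, Safra, Shikhelman and Spinka proved the following converse of Talagrand's influence inequality. If $0<a_1,\dots,a_n\le 1$ satisfy $\sum_j a_j/(1-\log_2 a_j)=2\ln 2+\alpha$, and $0<\mu\le 1-e^{-\alpha/8}$, then some Boolean function $f$ with mean between $\mu$ and $\frac34\mu+\frac14$ has $\Inf_j[f]<a_j$ for all $j$. We give a simpler proof, with the same constants. The idea is to lower the bounds $a_j$ until the variables of each dyadic scale split evenly into tribes. The cost of doing so is a telescoping sum, which is less than $2\ln 2$.
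\end{abstract}

\section{Introduction}

The theorem of Kahn, Kalai and Linial \cite{KKL88} says that a Boolean function $f$ of $n$ variables always has a variable of influence $\Omega(\Var[f]\log n/n)$. For functions whose mean is bounded away from $0$ and $1$, the tribes example of Ben-Or and Linial \cite{BL90} shows that this is the right order. Talagrand \cite{Tal94} strengthened the theorem to the inequality
\[ \sum_{j=1}^n \frac{\Inf_j[f]}{1-\log \Inf_j[f]} \ge K\cdot\Var[f], \]
with an absolute constant $K>0$. Answering a question pointed out by Kalai, Klein, Levi, Safra, Shikhelman and Spinka \cite{KLSSS15} showed that, up to constants, this is the only obstruction to prescribing upper bounds $a_1,\dots,a_n$ on the influences of a roughly balanced function. Their result is Theorem~\ref{thm:main} below.

The function in \cite{KLSSS15} is an OR of disjoint ANDs, called tribes, of unequal sizes. The main task is to show that there are enough tribes (Claim~\ref{clm:tribes} below). For this, the authors sort the $a_j$ and cut the list at recursively defined points. They then estimate the sum of $a_j/(1-\log a_j)$ over a second, shifted system of blocks, splitting each block in two according to the sizes of consecutive tribes.

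We replace this argument. We go through the dyadic scales, form as many tribes as possible at each scale, and lower the bounds of the few variables left over so that they join the next scale. All members of a tribe then lie at one scale, so each tribe can be estimated on its own. There is no sorting, no comparison between different tribes and no double sum.

The use of unequal tribes, the condition for a variable to join a tribe, and the final stopping rule are taken from \cite{KLSSS15}. Dyadic grouping and summation by parts are standard tools. Our contribution is the lowering step and the resulting proof of Claim~\ref{clm:tribes}. The argument is self-contained.

\section{Main Result}

Throughout, $x$ is uniform in $\{0,1\}^n$, and $\log$ is taken to base $2$. The \emph{influence} $\Inf_j[f]$ of variable $j$ on $f\colon\{0,1\}^n\to\{0,1\}$ is the probability that $f(x)$ changes when $x_j$ is flipped. Put
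\[ w(a)=\frac{a}{1-\log a}, \qquad w_k=w(2^{1-k})=\frac{2^{1-k}}{k}. \]
The function $w$ is increasing on $(0,1]$, and $\sum_{k\ge1}w_k=2\ln 2$.

\begin{thm}[\cite{KLSSS15}]\label{thm:main}
Suppose that $a_1,\dots,a_n\in(0,1]$, and set $\alpha=\sum_{j=1}^n w(a_j)-2\ln 2$. If $0<\mu\le 1-e^{-\alpha/8}$, then some $f\colon\{0,1\}^n\to\{0,1\}$ satisfies
\[ \mu\le\E[f(x)]\le\frac34\mu+\frac14 \qquad\text{and}\qquad \Inf_j[f]<a_j \quad (1\le j\le n). \]
\end{thm}

\begin{proof}
Call a set $T$ of at least two variables a \emph{tribe} if $a_j>2^{1-|T|}$ for every $j\in T$.

\begin{claim}\label{clm:tribes}
There are disjoint tribes $T_1,\dots,T_m$ with $\alpha\le 8\sum_{i=1}^m 2^{-|T_i|}$.
\end{claim}

\begin{proof}[Proof of the claim]
Put all the variables in a pool. Variable $j$ has a \emph{bound}, which starts at $a_j$ and may only be lowered. Its \emph{weight} is $w$ of its current bound. For $k=1,\dots,n-1$ we perform the following two steps. They begin with all bounds in the pool at most $2^{1-k}$, hence all weights at most $w_k$, and they end with all bounds in the pool at most $2^{-k}$.
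\begin{enumerate}
\item As long as possible, remove from the pool a set $T$ of $k+1$ variables whose bounds exceed $2^{-k}$. Each such $T$ is a tribe, and takes away weight at most $(k+1)w_k\le 2kw_k=8\cdot 2^{-|T|}$.
\item At most $k$ bounds in the pool still exceed $2^{-k}$. Lower them to $2^{-k}$. This takes away weight at most $k(w_k-w_{k+1})$.
\end{enumerate}
At the end the pool weighs at most $nw_n$. So the part of the initial weight $\alpha+2\ln2$ that was not taken away by tribes is at most
\[ \sum_{k=1}^{n-1}k(w_k-w_{k+1})+nw_n=\sum_{k=1}^n w_k<2\ln 2. \qedhere \]
\end{proof}

For $0\le r\le m$, let $f_r(x)=\bigvee_{i\le r}\bigwedge_{j\in T_i}x_j$. The tribes are disjoint, so $f_r$ vanishes with probability $q_r=\prod_{i\le r}(1-2^{-|T_i|})$. We have $q_0=1>1-\mu$, while the claim and the inequality $1-t\le e^{-t}$ give $q_m\le e^{-\alpha/8}\le 1-\mu$. Take $f=f_r$ for the first $r$ with $q_r\le 1-\mu$. Since $|T_r|\ge2$,
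\[ 1-\mu\ \ge\ q_r\ \ge\ \tfrac34\, q_{r-1}\ >\ \tfrac34(1-\mu), \]
which gives both bounds on $\E[f(x)]=1-q_r$.

Finally, flipping a variable $j\in T_i$ can change $f$ only when the other variables of $T_i$ all equal $1$. Hence $\Inf_j[f]\le 2^{1-|T_i|}<a_j$. Variables outside the tribes have influence $0$.
\end{proof}

\begin{rem}
Discarding the leftover variables in Step~2, instead of lowering their bounds, would give the constant $\sum_{k\ge1} kw_k=4$ in place of $2\ln2$. The constant $2\ln 2$ cannot be replaced by a smaller absolute constant. To see this, take $a_j=2^{1-j}$, so that $\sum_j w(a_j)\to2\ln2$ as $n\to\infty$. With a smaller constant, the theorem would give, for large $n$, a nonconstant $f$ with $\Inf_j[f]<2^{1-j}$ for all $j$. But if $x_j$ is the last variable on which $f$ depends, then flipping it changes $f$ for at least one setting of $x_1,\dots,x_{j-1}$, so $\Inf_j[f]\ge2^{1-j}$.
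\end{rem}

\end{document}
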